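# FASTER DERANDOMIZATION OF COLORING AND CUT ALGORITHMS BASED ON SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan and Ramesh showed that a number of randomized approximation algorithms built on semidefinite programming can be made deterministic. Their main example colors a 3-colorable graph on $n$ vertices with $O(n^{1/4}\log n)$ colors in roughly $n^{30}$ steps. Later derandomizations are much faster, but they still take at least quadratic time.

For every fixed $\gamma>0$, we give a deterministic algorithm that colors a 3-colorable graph with $m$ edges using $O(n^{1/4}\sqrt{\log n})$ colors in time $O(m+n^{7/4+\gamma})$. This includes all the time spent on semidefinite programs. The method extends to $k$-colorable graphs for fixed $k$. For Max-Cut on simple unweighted graphs without isolated vertices, it attains any fixed ratio below the Goemans–Williamson constant in time $O((m+n^3/m)n^\gamma)$. We also derandomize Gaussian threshold roundings of constant order, with an arbitrarily small fixed additive loss, in time within a factor $O(n^\gamma)$ of the input size.

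**Key words.** approximation algorithm, derandomization, semidefinite programming, graph coloring, Max-Cut

**AMS subject classification.** 68W25, 68Q25

## 1. Introduction.

Goemans and Williamson [14] obtained the approximation ratio $\alpha_{GW}\approx .878$ for Max-Cut by solving a semidefinite program and cutting the resulting vectors with a random hyperplane. They treated Max-2Sat and Max-Dicut in the same way, and Frieze and Jerrum [12] extended the method to Max $k$-Cut. Karger, Motwani, and Sudan [17] used it to color $k$-colorable graphs with $\tilde O(n^{1-3/(k+1)})$ colors.

Mahajan and Ramesh [20] derandomized these algorithms by evaluating conditional probabilities numerically. They estimated their running time for 3-colorable graphs at about $n^{30}$. They closed by asking for a faster scheme, and for a general theorem covering roundings whose analysis involves a constant number of vectors at a time.

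Sivakumar [23] gave a different derandomization through space-bounded computation. Engebretsen, Indyk, and O'Donnell [10] used deterministic dimension reduction, which costs roughly the dimension times the number of distances preserved. For the hardest coloring instances this product is about $n^{11/4}$. Bhargava and Kosaraju [5] derandomized Max-Cut in $\tilde O(n^3)$ time. Giliberti and Harris [13], who review these results, gave a parallel rounding with $\tilde O(mn^3)$ processors.

The semidefinite program has to be solved as well. Klein and Lu [18] solve the programs for Max-Cut and coloring approximately in $\tilde O(nm)$ time. The faster Max-Cut solver of Arora and Kale [4] relies on random projections. The usual deterministic substitute for a random starting vector is to try all $n$ coordinate vectors [6, 16], which takes quadratic time even for a sparse matrix. Li and Vaughn [19] recently gave a deterministic spectral sparsifier that runs in $m^{1+o(1)}+\tilde O(n^2)$ time for fixed accuracy and polynomially bounded weights. Even in combination, these tools stop at $n^2$.

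**Our contribution.** Fix any $\gamma>0$. All algorithms below are deterministic.

1. A 3-colorable graph can be colored with $O(n^{1/4}\sqrt{\log n})$ colors in time $O(m+n^{7/4+\gamma})$. For fixed $k\ge4$, a $k$-colorable graph can be colored with $O(n^{1-3/(k+1)}\log n)$ colors in time $O(m+n^{2-1/(k+1)+\gamma})$ (Corollary 3.3).
2. For fixed $\epsilon>0$, Max-Cut on simple unweighted graphs without isolated vertices can be approximated within $\alpha_{GW}-\epsilon$ in time $O((m+n^3/m)n^\gamma)$ (Corollary 8.2).
3. Given $n$ vectors in dimension $d$ and $m\le n^{O(1)}$ constraints, any threshold rounding of constant order can be derandomized in time $O((nd+m)n^\gamma)$. The loss is an arbitrarily small fixed fraction of the total constraint weight (Theorem 8.1, preceded by the definitions).

In the first two results the input is just the graph. To our knowledge, these guarantees were not previously attained deterministically in subquadratic time, even on graphs with about $n^{3/2}$ edges. The 3-coloring algorithm takes linear time once $m\ge n^{7/4+\gamma}$. The third result answers both questions of [20] for threshold roundings at fixed accuracy.

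The improvement is in running time. More elaborate polynomial time algorithms use fewer colors, for example $O(n^{0.1537})$ for 3-colorable graphs [9]. Our loss in results 2 and 3 is a small constant, whereas in [20] it is inverse polynomial.

Section 2 recalls the randomized algorithms and fixes conventions. Section 3 states the two theorems on which our scheme rests and derives the coloring result. Sections 4–7 prove those theorems. Section 8 treats Max-Cut and general roundings.

## 2. The semidefinite programming paradigm and its cost.

For a symmetric matrix $K$ and a family $y=(y_u)$ of vectors or scalars, write
$$K[y]=\sum_{u,v}K_{uv}\,y_u\cdot y_v .$$
Let $\operatorname{sdp}(K)$ be the maximum of $K[y]$ over families of unit vectors.

**The Goemans–Williamson algorithm.** Let $-Q$ be the adjacency matrix of a graph with $m$ edges. The maximum cut has size at most $m/2+\operatorname{sdp}(Q)/4$. For any unit vectors $y$, a random hyperplane cuts at least $\alpha_{GW}(m/2+Q[y]/4)$ edges in expectation [14].

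**The Karger–Motwani–Sudan algorithm.** A $k$-colorable graph has unit vectors with $y_u\cdot y_v=-1/(k-1)$ on all edges: place the color classes at the corners of a regular simplex. The vertices whose projection on a Gaussian vector exceeds a threshold $\tau$ span few edges, and so contain a large independent set. This step is repeated for each color. Large degrees are removed beforehand by Wigderson's method [26].

**Where the time goes.** A solution may have $n^2$ coordinates, so we cannot afford to write one down. Also, for $k=3$ there may be about $n^{1/4}$ colors and $n^{7/4}$ edges, so we cannot afford to scan the edges once per color.

**Conventions.** Throughout, $\gamma\in(0,1)$ and $k$ are fixed and $n$ is sufficiently large. A quantity is *mild* if it is at most $\exp(O(\sqrt{\ln n}))$. A product of a constant number of mild quantities is mild. We write $O^*(x)$ for $O(xn^{c\gamma})$, where $c$ is independent of $\gamma$. Rescaling $\gamma$ at the end gives the bounds of section 1. Arithmetic operations, comparisons, square roots, logarithms, and exponentials are counted at unit cost. Appendix 3 comments on precision.

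For matrices, $\|\cdot\|$ is the spectral norm and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Row and column sums are always sums of absolute values. We often use Schur's bound: a matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$.

## 3. The derandomization scheme.

**3.1. The basic subroutine.** A matrix with many entries of comparable size has few significant eigenvalues. The following theorem turns this fact into a saving in time.

**THEOREM 3.1.** *Let $\nu\le n$ and $\nu\le M\le n^{O(1)}$, and let $\epsilon\in(0,1]$ have mild reciprocal. Let $Q$ be a symmetric $\nu\times\nu$ matrix with zero diagonal and at most $M$ nonzero entries, all in $[-1,1]$. Let $\Lambda$ be diagonal with $\sum_u|\Lambda_{uu}|\le M$. In time $O^*(M+\nu^3/M)$ one can deterministically compute*

(a) *unit vectors $y_u$ of dimension $O^*(1+\nu^2/M)$ with $Q[y]\ge\operatorname{sdp}(Q)-\epsilon M$;*

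(b) *numbers $z_u\in[-2\ln n,2\ln n]$ with $(Q+\Lambda)[z]\ge\operatorname{sdp}(Q)+\operatorname{tr}\Lambda-\epsilon M$.*

**3.2. Outline of the coloring procedure.** We never compute a vector coloring. Instead, we regard the Gaussian projections as the endpoints of a walk with polylogarithmically many steps. Each step is chosen by applying Theorem 3.1(b) to the Hessian of a potential function.

The walk branches, so that many color classes share their early steps. Near the root of the resulting tree the graph has large degree, and Theorem 3.1 is fast. Near the leaves the degree is small, but few vertices remain. The outcome is as follows.

**THEOREM 3.2.** *Let $k\ge3$ and $n^{1/4}\le f\le n^{1-2/k}$. Put $\tau=\sqrt{2\ln f}$ and $\Delta=f^{k/(k-2)}/(30\tau)$. Let $G$ be a $k$-colorable graph with at most $n$ vertices and maximum degree at most $\Delta$. Then all but at most $n/2$ vertices of $G$ can be properly colored with $O(f\tau)$ colors, deterministically, in time $O^*(n\Delta+n^2/f)$.*

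**COROLLARY 3.3.** *Fix $k\ge3$ and $\gamma>0$. A $k$-colorable graph with $n$ vertices and $m$ edges can be colored deterministically in time $O(m+n^{2-1/(k+1)+\gamma})$. The number of colors is $O(n^{1/4}\sqrt{\log n})$ for $k=3$ and $O(n^{1-3/(k+1)}\log n)$ for $k\ge4$.*

*Proof.* We use induction on $k$. Take $f=n^{1/4}$ if $k=3$, and $f=n^{1-3/(k+1)}\sqrt{\ln n}$ otherwise. Then $\Delta=\Theta(n^{3/4}/\sqrt{\ln n})$ in the first case and $\Delta=\Theta(n^{k/(k+1)}(\ln n)^{1/(k-2)})$ in the second.

While some vertex has degree above $\Delta$, remove $\lceil\Delta\rceil$ of its neighbors. They induce a $(k-1)$-colorable graph, which we color with new colors. There are at most $n/\Delta$ such graphs, and extracting them takes $O(m+n)$ time in all.

For $k=3$, each takes two colors and linear time. For $k\ge4$, by induction, they take
$$O\big((n/\Delta)\Delta^{1-3/k}\log n\big)=O(n^{1-3/(k+1)}\log n)$$
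colors and $O(m)+O^*(n\Delta)$ time in all.

Now apply Theorem 3.2. It uses $O(f\tau)$ colors, which is within the stated bound, and $O^*(n^{2-1/(k+1)})$ time. At most $n/2$ vertices and $n\Delta$ edges remain. Repeat with $n$ replaced by the number of remaining vertices, until that number is constant. The color and time bounds for the later rounds form geometric series. ∎

**3.3. Steps required to prove Theorems 3.1 and 3.2.**

*Step 1.* We approximate the matrix by a sparse matrix $H$. We also find a thin sparse matrix $B$ that detects every direction in which $H$ is large (section 4).

*Step 2.* We solve the semidefinite program for $H$, using $B$ in place of random projections (section 5).

*Step 3.* We reduce the solution to one bounded number per vertex, which proves Theorem 3.1 (section 6).

*Step 4.* We construct the branching walk, which proves Theorem 3.2 (section 7).

## 4. Step 1: Compressing the matrix.

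We repeatedly give signs to the rows of a matrix and keep the rows of one sign. The use of signings for spectral approximation is familiar from [7, 22]. Cutting into blocks and splitting vertices are also used by Li and Vaughn [19]. We need only additive error, but we need it in less than quadratic time.

A *test* is a polynomial $p=\sum_jc_j\chi_j$ in variables $s_i\in\{-1,1\}$, where each $\chi_j$ is a nonconstant multilinear monomial. Let $w_i(p)$ be the sum of $|c_j|$ over the terms whose variable of largest index is $s_i$. Put $\sigma(p)^2=\sum_iw_i(p)^2$. An assignment $s$ *passes* $p$ if $|p(s)|\le\sigma(p)\ln n$.

The next two lemmas are standard applications of the hyperbolic cosine method [24]. They are proved in Appendix 1.

**LEMMA 4.1.** *Given $n^{O(1)}$ tests, an assignment passing all of them can be found in time linear in their total size and the number of variables.*

**LEMMA 4.2.** *Consider an integer matrix of polynomial size, with entries bounded by $\mu$ and row sums at most $a$, where $1\le a\le n^{O(1)}$. Put $L=\mu\lceil\ln^6n\rceil$, and let $J$ be the least number in $\{1,4,16,\dots\}$ with $J\ge a/L$. In nearly linear time, the columns can be divided into $J$ possibly empty groups so that every row has sum at most $2a/J\le2L$ in every group.*

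**Substep 1a: Signs that give a small norm.** A *$(\Delta,T)$-graph* is a bipartite multigraph of maximum degree at most $\Delta$ with the following labels. Each edge $e$ carries a nonconstant multilinear monomial $\chi_e$ with coefficient $\pm1$, and no variable occurs in more than $T$ labels. The *matrix* of the graph has as its $(u,v)$ entry the sum of the labels on edges from left vertex $u$ to right vertex $v$.

The proof below pairs edges that share an endpoint. This is the Cauchy–Schwarz device used in refuting XOR instances (see [2]), here applied recursively.

**LEMMA 4.3.** *Let $n^\gamma\le\Delta\le n^{O(1)}$, and let $T$ and $1/\eta\ge1$ be mild. Consider a $(\Delta,T)$-graph with at most $n^2$ left vertices and $m_0\le n^{O(1)}$ edges. In time $O^*(m_0)$ one can list tests such that, under any assignment passing them, the matrix of the graph has norm at most $\eta\Delta$.*

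*Proof.* We treat graphs with $\ell\le n^{j\gamma/2}$ left vertices by induction on $j$. Only $j\le\lceil4/\gamma\rceil$ is needed. Isolated vertices are ignored.

Put $\mu=\lceil4T\eta^{-2}\ln^2n\rceil$. Call a class of parallel edges *heavy* if it has $h>\mu$ edges. List the sum $p$ of its labels as a test. Since $\sigma(p)^2\le Th$, passing gives $|p(s)|\le\eta h/2$. By Schur's bound, the heavy classes together contribute norm at most $\eta\Delta/2$.

Let $X$ be the matrix of the remaining *light* edges. We must ensure that $\|X\|\le\eta\Delta/2$. If $j=0$, then $X$ has one row and $\|X\|\le\sqrt{\mu\Delta}\le\eta\Delta/2$.

Let $j>0$. By Lemma 4.2, divide the left vertices into $J$ groups so that each right vertex has at most $2L$ light edges into each group. Here $L=\mu\lceil\ln^6n\rceil$ and $2n^{\gamma/2}\le J\le4\Delta/L$. Subdivide further to obtain at most $2J$ groups, each of size at most $\lceil\ell/J\rceil\le n^{(j-1)\gamma/2}$. If $X_i$ consists of the rows in group $i$, then
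$$\|X\|^2\le\sum_i\|X_iX_i^T\|.$$

The matrix $X_iX_i^T$ comes from a bipartite multigraph on two copies of group $i$. It has one edge for each ordered pair $(e,e')$ of light edges from that group with a common right endpoint, including $e=e'$. The label is $\chi_e\chi_{e'}$, reduced by the rule that each variable squares to 1.

For a given $e$, at most $T$ choices of $e'$ make this label constant, because $\chi_{e'}$ must then contain every variable of $\chi_e$. Hence the edges with constant labels contribute norm at most $T\Delta$.

The other edges form a $(2L\Delta,4LT)$-graph. List its tests by induction, with accuracy $1/(2L)$. If they are passed, these edges contribute norm at most $\Delta$. Therefore
$$\|X\|^2\le2J(T+1)\Delta\le16T\Delta^2/L\le\eta^2\Delta^2/4 .$$

Each level of the recursion multiplies the total number of edges by at most $2L$. The depth is constant, so all values of $L$, $T$, and $1/\eta$ remain mild. The time bound follows. ∎

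**Substep 1b: Selecting rows.** We use the Margulis–Gabber–Galil expanders [15, Theorem 8.2]. For every $t$, these are explicit 8-regular multigraphs on $t^2$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value. Replacing all pairs by the edges of an expander is an idea used in [6, 11].

**LEMMA 4.4.** *Let $F$ be an integer matrix with mild entries, $R\le n^{O(1)}$ rows, and $N\le4n$ columns. Suppose its row sums are at most $a$ and its column sums at most $b$, where $1\le a,b\le n^{O(1)}$. Let $1/\eta\ge1$ be mild. In time $O^*(Ra+N)$ one can find $\lambda>0$ and a submatrix $F'$, consisting of at most $Rn^\gamma/b$ rows, with*
$$\|\lambda F'^TF'-F^TF\|\le\eta ab .$$

*Proof.* We first describe one halving step. It applies when $b\ge n^\gamma$, and it has a parameter $\eta_0$ with mild reciprocal.

Use Lemma 4.2 to write $F=[F_1,\dots,F_J]$. Each block has row sums at most $a'=2a/J$, which is mild and at least 1. Since $J$ is a square, a power of an expander gives a symmetric doubly stochastic $J\times J$ matrix $P$ with $\|P-\mathbf 1\mathbf 1^T/J\|\le\eta_0$ and a mild number of nonzero entries per row.

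Give row $i$ of $F$ a variable $s_i$, and put $S=\operatorname{diag}(s_i)$. Writing each entry of $F$ as a sum of units shows that $F_j^TSF_l$ is the matrix of an $(a'b,a'^2)$-graph with at most $Ra'^2$ edges. For each pair with $P_{jl}\ne0$, list the tests of Lemma 4.3 with accuracy $\eta_0$. For each column $v$, also list the test $\sum_i|F_{iv}|s_i$. Choose $s$ by Lemma 4.1. All this takes $O^*(Ra+N)$ time.

Let $x=(x_1,\dots,x_J)$ be a unit vector, and define $\xi_i\in\mathbb R^J$ by $\xi_{ij}=(F_jx_j)_i$. Then
$$\big|(\mathbf 1^T\xi_i)^2-J\xi_i^TP\xi_i\big|\le\eta_0J\|\xi_i\|^2,\qquad \sum_i\|\xi_i\|^2=\sum_j\|F_jx_j\|^2\le a'b .$$
Since $x^TF^TSFx=\sum_is_i(\mathbf 1^T\xi_i)^2$ and $\sum_{j,l}P_{jl}\|x_j\|\|x_l\|\le1$, we get
$$|x^TF^TSFx|\le\eta_0Ja'b+J\sum_{j,l}P_{jl}\,|x_j^TF_j^TSF_lx_l|\le2\eta_0Ja'b=4\eta_0ab .$$

Keep the rows of the less frequent sign. Twice their Gram matrix is $F^TF\pm F^TSF$, so it is within $4\eta_0ab$ of $F^TF$. Because the entries are mild and $b\ge n^\gamma$, the column tests show that the new column sums are at most $(b/2)(1+\ln^{-2}n)$.

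Perform $h=\max\{0,\lceil\log_2(b/n^\gamma)\rceil\}$ such steps. Before step $i=0,\dots,h-1$, the current bound on column sums lies between $b/2^i\ge n^\gamma$ and $2b/2^i$. With $\lambda=2^h$, the total error is at most $8h\eta_0ab$. Take $\eta_0=\eta/(8h+8)$. At most $R/2^h\le Rn^\gamma/b$ rows remain. ∎

**Substep 1c: The matrices $H$ and $B$.** Let $A$ be a symmetric $\nu\times\nu$ integer matrix with zero diagonal, where $\nu\le n$. Suppose $\sum_{u,v}|A_{uv}|\le\nu\Delta$ for a positive integer $\Delta\le n^{O(1)}$. Put
$$c_u=\max\Big\{1,\Big\lceil\sum_v|A_{uv}|/\Delta\Big\rceil\Big\},\qquad C=\operatorname{diag}(c_u),\qquad N=\sum_uc_u\le2\nu,$$
and let $\hat A=C^{-1/2}AC^{-1/2}/\Delta$.

**LEMMA 4.5.** *Let $1/\eta\ge1$ be mild. In time $O^*(\nu\Delta)$ one can compute the following.*

(a) *A symmetric matrix $H$ with zero diagonal and $O^*(\nu)$ nonzero entries, such that $\|H-\hat A\|\le\eta$ and $\|H\|\le2$. Its entries are nonnegative if those of $A$ are.*

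(b) *If the entries of $A$ are mild, a matrix $B$ with $O^*(\nu/\Delta)$ columns and $O^*(\nu)$ nonzero entries, such that $\|B\|^2\le2$ and $\|Hx\|\le\|B^Tx\|+2\eta\|x\|$ for all $x$.*

*Proof.* View $A$ as a multigraph with edges of weight $\pm1$. Split each $u$ into $c_u$ copies, each receiving at most $\Delta$ edges. Let $\bar A$ be the resulting $N\times N$ matrix. Let $E$ have entry $c_u^{-1/2}$ in position $(p,u)$ when $p$ is a copy of $u$, and zero elsewhere. Then $E^TE=I$ and $\hat A=E^T\bar AE/\Delta$. In particular, $\|\hat A\|\le1$.

(a) For each ordered pair $(p,q)$, take $|\bar A_{pq}|$ copies of the row $(e_p,\operatorname{sign}(\bar A_{pq})e_q)\in\mathbb Z^{2N}$. The resulting matrix $F$ has at most $\nu\Delta$ rows, row sums 2, and column sums at most $\Delta$. The upper right block of $F^TF$ is $\bar A$. Apply Lemma 4.4 with accuracy $\eta/2$, and let $\bar H$ be the symmetric part of the corresponding block of $\lambda F'^TF'$. Take $H=E^T\bar HE/\Delta$.

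(b) Apply Lemma 4.4 to $F=\bar A$ with $a=b=\Delta$ and accuracy $\eta^2$. Take $B=\sqrt\lambda\,E^TF'^T/\Delta$. It has at most $Nn^\gamma/\Delta$ columns, each with at most $\Delta$ nonzero entries, and $\|B\|^2\le1+\eta^2$. Moreover,
$$\hat A^2\preceq E^T\bar A^2E/\Delta^2\preceq BB^T+\eta^2I .$$
Hence $\|Hx\|\le\|\hat Ax\|+\eta\|x\|\le\|B^Tx\|+2\eta\|x\|$. ∎

Put $\tilde A=\Delta C^{1/2}HC^{1/2}$. Part (a) implies that, for vectors $y_u$ of any dimension,
$$|A[y]-\tilde A[y]|\le2\eta\nu\Delta\max_u\|y_u\|^2. \tag{4.1}$$

## 5. Step 2: Solving the semidefinite program.

We use the matrix multiplicative weights method of Arora and Kale [4]. Its iterates are matrix exponentials of full rank. We compute only a low rank part of each iterate and show that the rest can be ignored.

**LEMMA 5.1.** *Let $1/\epsilon\ge1$ be mild. There is an $\eta\le\epsilon$ with mild reciprocal, depending only on $\epsilon$ and $n$, for which the following holds. Given $H$ and $B$ from Lemma 4.5, one can compute in time $O^*(\nu+\nu^2/\Delta)$ unit vectors $y_u$ of dimension $O^*(1+\nu/\Delta)$ with*
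$$\tilde A[y]\ge\operatorname{sdp}(\tilde A)-3\epsilon\Delta N .$$

*Proof.* Put $\pi_u=c_u/N$ and
$$\alpha=\frac{\operatorname{sdp}(\tilde A)}{\Delta N}=\max\{\langle H,X\rangle:X\succeq0,\ X_{uu}=\pi_u\text{ for all }u\}\in[0,2].$$
Let $X^*$ attain the maximum. Its trace is 1.

It suffices to find a matrix $Z$ with $O^*(1+\nu/\Delta)$ columns whose rows satisfy $\|Z_u\|^2\le\pi_u$, and for which $\langle H,ZZ^T\rangle\ge\alpha-3\epsilon$. Indeed, one extra coordinate extends each $Z_u/\sqrt{\pi_u}$ to a unit vector. Since $H$ has zero diagonal, the signs of these coordinates can be chosen greedily so that their contribution is nonnegative.

If $\alpha<2\epsilon$, then $Z=0$ works. We give a procedure which, for a guess $0<\rho\le\alpha-\epsilon$, returns such a $Z$ with value at least $\rho-\epsilon$. We run it for all multiples $\rho$ of $\epsilon$ in $(0,2]$ and keep the best matrix found. Set
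$$b=2+\frac4\epsilon,\qquad \kappa=\frac{\epsilon}{16b^2},\qquad T=\Big\lceil\frac{3\ln n}{\kappa\epsilon}\Big\rceil,\qquad \eta=\frac{\epsilon}{100T}.$$

The procedure starts with $S=0$ and runs for at most $T$ rounds. A round either returns $Z$ or adds $\kappa G$ to $S$. Here $G=H-\operatorname{diag}(d)$ for a vector $d\in[0,b]^\nu$ with $\sum_u\pi_ud_u=\rho$ and at most one entry outside $\{0,b\}$.

After $t$ rounds, therefore, $S=\kappa tH-D$, where $D$ is diagonal with at most $q=2T+1$ distinct diagonal entries. Let $\Pi_1,\dots,\Pi_q$ be the coordinate projections onto the corresponding classes, some possibly empty.

*The low rank part.* Put $B'=[\Pi_1B,\dots,\Pi_qB]/\sqrt2$ and $K=B'B'^T$. Then $0\preceq K\preceq I$, the matrix $K$ commutes with $D$, and $\|B^Tx\|^2\le2q\,x^TKx$. Define
$$l=\lceil q/\eta^2\rceil,\qquad g(x)=\sum_{i<l}\binom{2i}{i}4^{-i}(1-x)^i,\qquad W=g(K)B',\qquad R=I-WW^T .$$
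The polynomial $g$ is a truncation of the series for $x^{-1/2}$, whose coefficients decrease. It follows that $0\le1-xg(x)^2\le2(1-x)^l$ on $[0,1]$.

Since $R=I-Kg(K)^2$, we have $0\preceq R\preceq I$ and $\|K^{1/2}R\|^2\le2/l$. Also, $R$ commutes with $D$. Lemma 4.5(b) now gives
$$\|HR\|\le2\sqrt{q/l}+2\eta\le4\eta,\qquad \|SR-RS\|=\kappa t\,\|HR-RH\|\le8\eta T .$$

Let $\phi(\theta)=\operatorname{tr}(He^{\theta S}Re^{(1-\theta)S})$ for $0\le\theta\le1$. Then $|\phi(0)|\le4\eta\operatorname{tr}e^S$. By Hölder's inequality for Schatten norms,
$$|\phi'(\theta)|=\big|\operatorname{tr}\big(He^{\theta S}(SR-RS)e^{(1-\theta)S}\big)\big|\le16\eta T\operatorname{tr}e^S .$$
The matrix $e^{S/2}Re^{S/2}$ is positive semidefinite. Thus, for every $d\ge0$,
$$\langle H-\operatorname{diag}(d),\,e^{S/2}Re^{S/2}\rangle\le\phi(1/2)\le12\eta T\operatorname{tr}e^S\le\frac\epsilon8\operatorname{tr}e^S. \tag{5.1}$$

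Compute $Y=p(S/2)W$, where $p$ is a Taylor polynomial of the exponential. Since $\|S\|$ is mild, a mild degree ensures that $YY^T$ differs from $e^{S/2}WW^Te^{S/2}$ in trace norm by at most
$$\frac{\epsilon}{16b}e^{-\|S\|}\le\frac{\epsilon}{16b}\operatorname{tr}e^S. \tag{5.2}$$
The matrix $Y$ has $O^*(\nu/\Delta)$ columns. Each is obtained by a mild number of sparse matrix-vector products, in time $O^*(\nu)$.

*Choosing $d$.* Let $x_u=\|Y_u\|^2$. Sort the indices by decreasing $x_u/\pi_u$, and raise the entries of $d$ from 0 to $b$ in this order until $\sum_u\pi_ud_u=\rho$. Let $\theta$ be the ratio $x_u/\pi_u$ at the last index used, and put $\mathcal E=\sum_u\max\{0,x_u-\theta\pi_u\}$. Then
$$\sum_ud_ux_u=\theta\rho+b\mathcal E.$$

*Case 1: $\langle G,YY^T\rangle>0$.* Here $\langle H,YY^T\rangle>\theta\rho+b\mathcal E$. We have $\theta>0$, since otherwise $\mathcal E=\operatorname{tr}YY^T$, contradicting $\|H\|\le b$.

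Shorten each row of $Y$ to length at most $\sqrt{\theta\pi_u}$, obtaining $Y'$. Then $\|Y'\|_F^2\le\theta$ and $\|Y-Y'\|_F^2\le\mathcal E$. Using $4\sqrt{\theta\mathcal E}\le\epsilon\theta+4\mathcal E/\epsilon$, we get
$$\langle H,Y'Y'^T\rangle\ge\theta\rho+b\mathcal E-4\sqrt{\theta\mathcal E}-2\mathcal E\ge\theta(\rho-\epsilon).$$
Return $Z=Y'/\sqrt\theta$.

*Case 2: $\langle G,YY^T\rangle\le0$.* Add $\kappa G$ to $S$. Since $\|G\|\le2b$, the bounds (5.1) and (5.2) give $\langle G,e^S\rangle\le(\epsilon/4)\operatorname{tr}e^S$. Also $e^{\kappa G}\preceq(1+\kappa\epsilon/4)I+\kappa G$. The Golden–Thompson inequality yields
$$\operatorname{tr}e^{S+\kappa G}\le\operatorname{tr}(e^Se^{\kappa G})\le(1+\kappa\epsilon/2)\operatorname{tr}e^S .$$

Suppose that $\rho\le\alpha-\epsilon$ and that Case 2 occurs $T$ times. Each $G$ satisfies $\langle G,X^*\rangle=\alpha-\rho\ge\epsilon$, so the final $S$ has an eigenvalue of at least $\kappa\epsilon T$. Then $e^{\kappa\epsilon T}\le\operatorname{tr}e^S\le\nu e^{\kappa\epsilon T/2}$, contrary to the choice of $T$. Hence Case 1 occurs. The numbers of guesses and rounds are mild, which gives the time bound. ∎

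## 6. Step 3: Obtaining one bounded number per vertex.

We now prove Theorem 3.1. Part (b) is a deterministic counterpart of the bounded Gaussian projections used by Charikar and Wirth [8].

Put $\epsilon_0=\epsilon/(40\ln^2n)$, $\mu=\lceil1/\epsilon_0\rceil$, and $\Delta=\lceil\mu M/\nu\rceil$. Then $\nu\Delta\le2\mu M$. Obtain $A$ by rounding the entries of $\mu Q$ toward zero. Apply Lemmas 4.5 and 5.1, with $\epsilon_0$ as the accuracy in the latter, and set $\tilde Q=\tilde A/\mu$. By (4.1), every family $p$ satisfies
$$|Q[p]-\tilde Q[p]|\le5\epsilon_0M\max_u\|p_u\|^2. \tag{6.1}$$
In time $O^*(M+\nu^3/M)$ we obtain unit vectors $y_u$ of dimension $O^*(1+\nu^2/M)$ with
$$\tilde Q[y]\ge\operatorname{sdp}(\tilde Q)-12\epsilon_0M\ge\operatorname{sdp}(Q)-17\epsilon_0M .$$
Another use of (6.1) proves part (a).

For part (b), put $K=\tilde Q+\Lambda$. For a sign vector $s$, let $z_u=y_u\cdot s$ and
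$$\Omega(s)=K[z]-\frac{\epsilon_0M}{\nu}\sum_u\cosh z_u .$$
If $s$ is uniformly random, then $\mathbf E\,K[z]=K[y]$ and $\mathbf E\cosh z_u\le e^{1/2}<2$. Fix the signs in order, never decreasing the conditional expectation of $\Omega$. We obtain
$$\Omega(s)\ge K[y]-2\epsilon_0M. \tag{6.2}$$

Each sign takes $O^*(\nu)$ time. To see this, let $p_u$ be the part of $z_u$ already fixed. The conditional expectation of $K[z]$ is $K[p]$ plus a term independent of the chosen signs. That of $\cosh z_u$ is $\cosh p_u$ times the product of $\cosh y_{ui}$ over the unfixed coordinates $i$.

For every family $p$ we have $|K[p]|\le3M\max_u\|p_u\|^2$. So (6.2) implies that $\zeta=\max_u|z_u|$ satisfies $\cosh\zeta\le(\nu/\epsilon_0)(3\zeta^2+4)$. As $1/\epsilon_0$ is mild, this forces $\zeta\le2\ln n$. Finally, $K[z]\ge\Omega(s)$, so (6.1) and (6.2) give
$$(Q+\Lambda)[z]\ge\operatorname{sdp}(Q)+\operatorname{tr}\Lambda-(19+20\ln^2n)\epsilon_0M .$$
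This proves Theorem 3.1. ∎

## 7. Step 4: Growing many independent sets together.

We prove Theorem 3.2. Rounding by a diffusion appears in [1], and choosing small steps from a Hessian appears in Subag's work on spin glasses [25]. Trees of spherical caps are used in near neighbor search [3]. Our procedure combines these ideas with a potential that also controls the sizes of the subproblems.

**Notation.** Put
$$\beta=\frac{k-1}{k-2}\in(1,2],\qquad r=\Big\lfloor\frac{n}{30f\tau}\Big\rfloor,\qquad T=\lceil(\ln n)^{2C_0+2}\rceil,\qquad t_j=\frac jT,$$
where $C_0\ge1$ is the absolute constant of Appendix 2. Note that $\Delta=f^{2\beta-1}/(30\tau)$. Every color class will have exactly $r$ vertices.

For $t\in[0,1]$ and $x\in\mathbb R$, write $w=x-\tau t$ and $\omega=1-t+\tau^{-2}$. Define
$$a(t,x)=e^{\tau x-\tau^2(1+t)/2}=f^{t-1}e^{\tau w},\qquad g(t,x)=a(t,x)\,\omega^{-1/2}e^{-w^2/(2\omega)} .$$
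Differentiation shows that both functions are annihilated by $\partial_t+\frac12\partial_x^2$. Also $g\le\tau a$.

A *state* is a vertex set $U$ together with numbers $x_u$, $u\in U$. At level $j$, write $a_u=a(t_j,x_u)$, $a(U)=\sum_{u\in U}a_u$, and
$$P_u=\frac{g(t_j,x_u)-c_ja_u}{2\tau},\qquad c_j=\frac12-\frac{t_j}4,\qquad \psi_{uv}=(a_ua_v)^\beta .$$
With $E(U)$ denoting the edges inside $U$, the potential is
$$\Phi_j(U,x)=\sum_{u\in U}P_u-\sum_{uv\in E(U)}\psi_{uv}.$$

A state is *clean* if $P_u\ge\sum_{v:uv\in E(U)}\psi_{uv}$ for every $u\in U$. Deleting a vertex that violates this condition increases $\Phi_j$ and creates no new violations. Thus one pass makes a state clean, and every subset of a clean state is clean.

**LEMMA 7.1.** *In a clean state at level $j$, we have $\Phi_j\ge0$ and $\sum_{E(U)}\psi_{uv}\le a(U)/4$. Every $u\in U$ satisfies $0\le P_u\le a_u/2$ and*
$$e^{-2\tau}f^{t_j-1}\le a_u\le e^{2\tau}f^{t_j-1}.$$

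*Proof.* The bound $P_u\le a_u/2$ follows from $g\le\tau a$. Summing the condition for cleanness gives $\sum\psi_{uv}\le\frac12\sum P_u$, which proves the first two claims. Since $P_u\ge0$ and $c_j\ge1/4$, we have $w^2\le\omega\ln(16/\omega)$ at $x_u$. As $\omega\le3/2$, it follows that $|w|\le2$. ∎

**LEMMA 7.2.** *If $\Phi_T(U,x)\ge r$, then an independent subset of $U$ of size $r$ can be found in time $O(|U|+|E(U)|)$.*

*Proof.* Write $a_u=e^{\xi}$. At level $T$,
$$P_u\le\tfrac12e^{\xi-\xi^2/2}\le\min\{1,e^{2\xi}\}\le\min\{1,a_u^\beta\}.$$
So $p_u=\min\{1,a_u^\beta\}$ satisfies $\sum_up_u-\sum_{E(U)}p_up_v\ge r$. This expression is affine in each $p_u$. Move the $p_u$ to $\{0,1\}$ one at a time without decreasing it. The chosen set has at least $r$ more vertices than edges. Delete one endpoint of each edge, and keep $r$ of the remaining vertices. ∎

The next lemma performs one step of the walk. Put $M_j=nf^{2\beta(1-t_j)-1}$.

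**LEMMA 7.3.** *Let $(U,x)$ be clean at level $j<T$, with $\Phi_j(U,x)\ge r$. One can compute a state $(U',x')$ with $U'\subseteq U$ and $|U'|+|E(U')|=O^*(M_j)$ such that*
$$\Phi_{j+1}(U',x')\ge\min\{\Phi_j(U,x),2r\}.$$
*Apart from reading the graph on $U$, the time is $O^*(M_j+(nf^{-t_j})^3/M_j)$.*

*Proof.* Put $t=t_j$ and $\Gamma=64\tau Tr$. Then $\Gamma$ is at least $n/f$ and at most a mild multiple of $n/f$.

If $a(U)\le\Gamma$, take $U'=U$. Otherwise take any $U'\subseteq U$ with $\Gamma/2\le a(U')\le\Gamma$, which is possible since each $a_u\le e^{2\tau}\le\Gamma/2$. In both cases $U'$ is clean and $2r\le a(U')\le\Gamma$. It suffices to achieve
$$\Phi_{j+1}(U',x')\ge\Phi_j(U',x)+\frac{a(U')}{16\tau T}, \tag{7.1}$$
because in the second case the right side is at least $\Gamma/(32\tau T)=2r$.

Let $F(t,x)$ be the expression defining the potential on $U'$, regarded as a function of $t$ and $x$, with the constant fixed at $c_{j+1}$. Then
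$$F(t_j,x)=\Phi_j(U',x)+\frac{a(U')}{8\tau T},\qquad F(t_{j+1},x')=\Phi_{j+1}(U',x'). \tag{7.2}$$

Write the Hessian of $F$ in $x$, at the current point, as $Q+\Lambda$, with $\Lambda$ its diagonal. Let $\Psi=\sum_{E(U')}\psi_{uv}$. We have $Q_{uv}=-\beta^2\tau^2\psi_{uv}$ on edges and $Q_{uv}=0$ elsewhere. The simplex vectors of any $k$-coloring show that
$$\operatorname{sdp}(Q)\ge\frac{2\beta^2\tau^2\Psi}{k-1}.$$
The vertex terms cancel in $2\partial_tF+\operatorname{tr}\Lambda$, leaving $2\beta\tau^2\Psi-2\beta^2\tau^2\Psi$. Since $\beta(1-\frac1{k-1})=1$, we conclude that
$$2\partial_tF+\operatorname{tr}\Lambda+\operatorname{sdp}(Q)\ge0. \tag{7.3}$$

Now put
$$\lambda=4\tau^2e^{8\tau}f^{2\beta(t-1)},\qquad M=\lceil\Gamma e^{8\tau}f^{2\beta(1-t)}\rceil .$$
By Lemma 7.1, $Q$ has at most $M$ nonzero entries, each at most $\lambda$ in absolute value, and $|U'|\le\Gamma e^{2\tau}f^{1-t}\le M$. By Appendix 2, $\sum_u|\Lambda_{uu}|\le(\ln n)^{C_0}\Gamma\le\lambda M$.

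The ratio $\lambda M/r$ is mild. So Theorem 3.1(b) applies to $Q/\lambda$ and $\Lambda/\lambda$ with $\epsilon=r/(8\tau\lambda M)$. By (7.3), it returns $z$ with $|z_u|\le2\ln n$ and
$$\partial_tF+\tfrac12(Q+\Lambda)[z]\ge-\frac{r}{16\tau}\ge-\frac{a(U')}{32\tau}.$$

Replace $z$ by $-z$ if necessary, so that $\nabla_xF\cdot z\ge0$. Put $\delta=T^{-1/2}$ and $x'=x+\delta z$. By Appendix 2,
$$F(t+\delta^2,x')\ge F(t,x)+\delta\,\nabla_xF\cdot z+\delta^2\Big(\partial_tF+\tfrac12(Q+\Lambda)[z]\Big)-\delta^3(\ln n)^{C_0}a(U').$$
Our choice of $T$ gives $\delta(\ln n)^{C_0}\le1/\ln n\le1/(32\tau)$. Hence $F$ decreases by at most $a(U')/(16\tau T)$, and (7.2) gives (7.1).

Finally, $M_j\le M=O^*(M_j)$ and $|U'|=O^*(nf^{-t})$. These bounds give the stated size and time. ∎

**The branching procedure.** Let $\ell_j$ be the largest power of two not exceeding
$$\max\{1,\ f^{1-t_j}e^{-2\tau}/T\}.$$
Then $\ell_T=1$, and $\ell_j/\ell_{j+1}\in\{1,2\}$ because $f^{1/T}\le2$. The procedure EXTRACT$(j,U,x)$ is as follows.

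1. Make the state clean.
2. If $j=T$, output the set given by Lemma 7.2.
3. Otherwise, do the following $\ell_j/\ell_{j+1}$ times. Remove from $U$ all vertices output so far, apply Lemma 7.3 to obtain $(U',x')$, and call EXTRACT$(j+1,U',x')$.

**LEMMA 7.4.** *If $\Phi_j(U,x)\ge(2-t_j)r$, then* EXTRACT$(j,U,x)$ *outputs $\ell_j$ disjoint independent subsets of $U$, each of size $r$.*

*Proof.* We use downward induction on $j$. The case $j=T$ is Lemma 7.2.

Let $j<T$. The removal in line 3 affects $U$ only when $\ell_j>1$, and it concerns at most $\ell_jr$ vertices. By Lemma 7.1, it lowers the potential by at most
$$\ell_jr\cdot\tfrac12e^{2\tau}f^{t_j-1}\le\frac r{2T}.$$
The state remains clean, and its potential remains at least $(2-t_{j+1})r\ge r$. By Lemma 7.3, each recursive call satisfies the hypothesis. The removal makes their outputs disjoint. ∎

**Proof of Theorem 3.2.** While the set $U$ of uncolored vertices has size at least $n/2$, call EXTRACT$(0,U,0)$ and give each output set a new color. At this starting state, $a_u=1/f$, $P_u\ge1/(5f\tau)$, and $\psi_{uv}=f^{-2\beta}$. Thus
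$$\Phi_0(U,0)\ge\frac n{10f\tau}-\frac{n\Delta}2f^{-2\beta}=\frac n{12f\tau}\ge2r,$$
and Lemma 7.4 applies. At most $n/r=O(f\tau)$ colors are used. The number of calls at level 0 is at most $n/(\ell_0r)$, which is mild.

Each of them makes $\ell_0/\ell_j\le2f^{t_j}$ calls at level $j$. The input of such a call has size $O^*(M_j)$. For $j=0$ this follows from the degree bound, and for $j>0$ it follows from Lemma 7.3 and $M_{j-1}=O(M_j)$. Up to the $O^*$ factor, the time at level $j$ is therefore
$$f^{t_j}\Big(M_j+\frac{n^3f^{-3t_j}}{M_j}\Big)=nf^{(2\beta-1)(1-t_j)}+n^2f^{-1-(2\beta-2)(1-t_j)}\le nf^{2\beta-1}+\frac{n^2}f .$$
Summing over the $T+1$ levels gives $O^*(n\Delta+n^2/f)$. ∎

## 8. Comments on Max-Cut and other rounding procedures.

A *threshold rounding of order $q$* consists of the following data.

- There are unit vectors $v_1,\dots,v_n\in\mathbb R^d$.
- Each index $u$ has at most $q$ closed half-spaces in $\mathbb R^q$. A point $\xi_u\in\mathbb R^q$ gives $u$ a *label*, which records the half-spaces containing $\xi_u$.
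- There are $m\le n^{O(1)}$ constraints, with nonnegative weights $w_e$ summing to 1. Each involves at most $q$ indices and has a table assigning a payoff in $[0,1]$ to their labels.

The randomized algorithm draws independent standard Gaussian vectors $t_1,\dots,t_q$ and takes $\xi_u=(t_1\cdot v_u,\dots,t_q\cdot v_u)$. This covers the roundings of [14] for Max-Cut, Max-2Sat, and Max-Dicut, and that of [12] for Max $k$-Cut with fixed $k$.

**THEOREM 8.1.** *Fix $q$ and $\epsilon,\gamma>0$. Given a threshold rounding of order $q$, one can deterministically find, in time $O((nd+m)n^\gamma)$, points $\xi_u$ whose weighted payoff is at least the expected payoff of the randomized algorithm minus $\epsilon$.*

*Proof.* As in Raghavendra and Steurer [21], we pass to constant dimension while preserving the relevant inner products on average. As in [10], we choose the projection by conditional expectations. The saving comes from doing this for only $O^*(n)$ pairs.

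Put $R=m+n$. For each constraint $e$ and each ordered pair of distinct indices $u,u'$ in it, add $\lceil Rw_e\rceil$ to $A_{uu'}$. The entries of $A$ sum to at most $2q^2R$. Apply Lemma 4.5(a) with $\Delta=\lceil2q^2R/n\rceil$ and a small constant $\eta$. The resulting $\tilde A$ is nonnegative and has $O^*(n)$ nonzero entries. By (4.1) with all vectors equal, its entries sum to $O(R)$.

Let $\Pi$ be a $D\times d$ matrix of independent entries $\pm D^{-1/2}$, where $D$ is a large constant. The errors $e_{uu'}=\Pi v_u\cdot\Pi v_{u'}-v_u\cdot v_{u'}$ have mean square at most $2/D$. Fixing the entries by conditional expectations gives
$$\sum_{u,u'}\tilde A_{uu'}(e_{uu'}^2+e_{uu}^2+e_{u'u'}^2)=O(R/D).$$
We fix them row by row. For each pair, the conditional expectation is determined by the error from completed rows, the two partial sums in the current row, and the sums of $v_{ui}^2$, $v_{u'i}^2$, $v_{ui}v_{u'i}$, and $v_{ui}^2v_{u'i}^2$ over the unfixed $i$. Later rows contribute a constant. Each update takes constant time per pair, for a total of $O^*(nd)$.

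Let $y_u$ be $\Pi v_u$ normalized, or any unit vector if $\Pi v_u=0$. Then $\varepsilon_{uu'}=y_u\cdot y_{u'}-v_u\cdot v_{u'}$ is $O(|e_{uu'}|+|e_{uu}|+|e_{u'u'}|)$. Moreover,
$$\varepsilon_{uu'}^2=(y_u\otimes y_u)\cdot(y_{u'}\otimes y_{u'})-2(y_u\otimes v_u)\cdot(y_{u'}\otimes v_{u'})+(v_u\otimes v_u)\cdot(v_{u'}\otimes v_{u'}).$$
Applying (4.1) to these three families of unit vectors transfers the error bound from $\tilde A$ to $A$. Hence
$$\sum_ew_e\sum_{u,u'\in e}\varepsilon_{uu'}^2=O(1/D+\eta). \tag{8.1}$$

Fix a small $\zeta>0$. Each random point $\xi_u$ is standard Gaussian, so with probability $1-O(\zeta)$ it is farther than $\zeta$ from the boundaries of its half-spaces. The points of one constraint are distributed as the rows of $\Sigma^{1/2}X$, where $\Sigma$ is the Gram matrix of its vectors and $X$ has independent standard Gaussian entries.

The square root is uniformly continuous on Gram matrices of at most $q$ unit vectors. So there is a constant $\delta>0$ such that changing the entries of $\Sigma$ by at most $\delta$ moves every point by at most $\zeta$, except with probability $\zeta$. The expected payoff of the constraint then changes by $O(\zeta)$. By (8.1), replacing $v$ by $y$ changes the total expected payoff by $O(\zeta+(1/D+\eta)/\delta^2)$.

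Only $qD$ Gaussian numbers now remain. Rounding them to a sufficiently fine and wide grid, of constant size, again changes the expected payoff by $O(\zeta)$. Try all grid points, in $O(m+n)$ time each, and keep the best. Choose $\zeta$ first and then $D$ and $\eta$, so that the total loss is at most $\epsilon$. ∎

**COROLLARY 8.2.** *Fix $\epsilon,\gamma>0$. In a simple unweighted graph with $n$ vertices, $m$ edges, and no isolated vertices, a cut of at least $\alpha_{GW}-\epsilon$ times the maximum size can be found deterministically in time $O((m+n^3/m)n^\gamma)$.*

*Proof.* Apply Theorem 3.1(a) to the negated adjacency matrix, with $M=2m$ and accuracy $\epsilon/4$. The vectors have dimension $O^*(n^2/m)$. Apply Theorem 8.1 to hyperplane rounding of these vectors, also with accuracy $\epsilon/4$. The cut falls short of $\alpha_{GW}$ times the maximum by at most $\epsilon m/8+\epsilon m/4$. The maximum cut has at least $m/2$ edges, so the claim follows. ∎

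## 9. Conclusions.

For 3-colorable graphs, the guarantee of Karger, Motwani, and Sudan can be met deterministically in time $O(m+n^{7/4+\gamma})$. The second term is close to the number of edges that Wigderson's step can leave. We do not know whether almost linear time is possible on sparser graphs.

Our Max-Cut bound is within a factor $O(n^\gamma)$ of linear when $m\ge n^{3/2}$, but it is not subquadratic when $m=O(n)$. We leave that case open. We have not treated Max-Sat with long clauses, Max-bisection, or the independent set algorithm discussed in [20].

## Appendix 1. Proofs of Lemmas 4.1 and 4.2.

*Proof of Lemma 4.1.* Let there be $K$ tests, all with $\sigma(p)>0$, and put $\lambda_p=\sqrt{2\ln(2K)}/\sigma(p)$. Let $p_i$ be the sum of the terms of $p$ that involve only $s_1,\dots,s_i$. Consider
$$\sum_p\cosh(\lambda_pp_i)\exp\Big(-\frac{\lambda_p^2}2\sum_{j\le i}w_j(p)^2\Big).$$
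For $i=0$ this equals $K$. Once the earlier signs are fixed, $p_i=p_{i-1}+s_ih$ for a known $h$ with $|h|\le w_i(p)$. Averaging over $s_i$ multiplies the hyperbolic cosine by $\cosh(\lambda_ph)\le e^{\lambda_p^2w_i(p)^2/2}$. So one choice of $s_i$ does not increase the sum. Finding it involves only the terms whose last variable is $s_i$.

At the end, $\cosh(\lambda_pp(s))\le2K^2$ for every test. Thus $|p(s)|\le\sigma(p)\sqrt{2\ln(2K)}\le\sigma(p)\ln n$. ∎

*Proof of Lemma 4.2.* Assume $J>1$. We split every group in two, $\log_2J$ times. Suppose that after $i$ rounds all row sums within groups are at most $a_i$, where $a_i\ge a/2^i\ge L/4$.

Give each column a sign. For each row and group, take as a test the signed sum of the absolute values of the entries. It has $\sigma^2\le\mu a_i$. Splitting by the signs from Lemma 4.1 gives the new bound
$$\tfrac12\big(a_i+\sqrt{\mu a_i}\ln n\big)\le a_{i+1}:=\frac{a_i}2\Big(1+\frac2{\ln^2n}\Big).$$
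There are $O(\log n)$ rounds, so the final bound is at most $2a/J$. ∎

## Appendix 2. Derivative bounds for Lemma 7.3.

Each partial derivative of $a$ of order at most three is bounded by $\tau^{O(1)}a$. The corresponding statement holds for $\psi$.

A derivative of $\omega^{-1/2}e^{-w^2/(2\omega)}$ in $w$ and $\omega$ is a power of $\omega^{-1/2}$ times a bounded function of $w/\sqrt\omega$. Since $\omega\ge\tau^{-2}$, the derivatives of $g$ of order at most three are also bounded by $\tau^{O(1)}a$. Together with $\Psi\le a(U')/4$, this gives
$$\sum_u|\Lambda_{uu}|\le\tau^{O(1)}a(U').$$

Let $\delta\le\ln^{-2}n$ with $t+\delta^2\le1$, and let $|z_u|\le2\ln n$. Put $\phi(\theta)=F(t+\theta^2,x+\theta z)$ for $0\le\theta\le\delta$. Along this path each $\ln a_u$ changes by $O(1)$, so each $a_u$ and $\psi_{uv}$ changes by at most a constant factor. Each summand of $F$ involves at most two coordinates of $x$. The chain rule therefore gives $|\phi'''(\theta)|\le(\ln n)^{O(1)}a(U')$.

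Choose an absolute constant $C_0\ge1$ so that both bounds are at most $(\ln n)^{C_0}a(U')$. Since $\phi'(0)=\nabla_xF\cdot z$ and $\phi''(0)=2\partial_tF+(Q+\Lambda)[z]$, Taylor's theorem gives the inequality used in Lemma 7.3.

## Appendix 3. A remark on precision.

The theorems count operations at unit cost, but the algorithms do not exploit long numbers. All magnitudes have mild logarithm, and all polynomials applied to matrices have mild degree. A mild number of bits thus makes the error in each computed quantity smaller than any prescribed inverse polynomial, and small enough for (5.2).

An inexact greedy choice loses at most twice this error, and there are polynomially many choices. When cleaning a state inexactly, one also deletes every vertex with $|x_u-\tau t_j|>2$, for which $P_u$ is negative. The remaining losses are absorbed by the accuracy parameters and by the unused $r/(2T)$ per level in Lemma 7.4.
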